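# Hypergradient-based Bilevel Reinforcement Learning at Zero Temperature with Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning (RL) trains a reward through the policy that the reward induces. Hessian-free hypergradient methods differentiate the Boltzmann policy, so they need entropy regularization and break down as the temperature $\tau$ tends to zero. In this work, we derive a Hessian-free hypergradient for every $\tau\ge0$, on arbitrary state spaces with finitely many actions. We add one small random bonus per time step and action, and prove that sweeping a bonus over the whole real line exposes at most one tie at that step of the optimal trajectory, in expectation. This gives an unbiased gradient estimator for the averaged objective. Its cost and variance are polynomial in the horizon and the number of actions, and are bounded independently of the temperature, the state space and the number of reward parameters. Given an inner-level oracle and a hypergradient that is Lipschitz in the parameters and bonuses, our algorithm reaches squared gradient norm $\epsilon$ in $O(\epsilon^{-2}\min\{\tau^{-2},\epsilon^{-1}\})$ calls. We prove a matching lower bound for every $\tau\in[0,1]$, so the unregularized problem has complexity $\Theta(\epsilon^{-3})$. When the dynamics can be learned at the parametric rate, $\tilde O(\epsilon^{-3})$ samples suffice without the oracle.

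## 1 Introduction

Bilevel RL is a common model for reward design and for reinforcement learning from human feedback. The outer level chooses a reward parameter, the inner level responds with an optimal policy, and the outer loss is measured on trajectories of that policy. The main difficulty is to compute how the response moves with the reward. Existing methods invert a Hessian (Chakraborty et al., 2024), introduce a penalty (Shen et al., 2025; Gaur et al., 2025), or differentiate the Boltzmann form of the optimal policy (Thoma et al., 2024; Yang et al., 2025).

Recently, Saxena et al. (2026) carried the Boltzmann approach to continuous spaces and obtained a sample complexity of $\tilde O(\epsilon^{-2})$, up to approximation errors. Their hypergradient contains the factor $1/\tau$. Their analysis sets $\tau=\Theta(1)$ and uses a constant that is exponential in $1/\tau$. Gaur et al. (2026) obtain the same rate for sufficiently large $\tau$. These results do not cover an agent that simply maximizes its return. For that problem, the best bound we know is $\tilde O(\epsilon^{-10})$, proved by Zeng et al. (2026) for finite MDPs under a Polyak-Łojasiewicz (PL) type condition.

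At $\tau=0$, a small change of the reward leaves the optimal action at a typical state unchanged, so differentiating the policy gives zero. On a continuous state space, the outer objective can still be smooth and depend strongly on the policy. This part of its gradient is carried by the states where two actions tie, and a sampled trajectory misses those states.

**Definition 1.1 (Informal).** Give one action a bonus at one time step. A state at that step is *pivotal* if the optimal policy leads to it at the very bonus for which this action ties with its best rival there.

Our algorithm is motivated by a bound on the number of pivotal states. A bonus at a late step changes all earlier decisions, so exponentially many states could a priori be pivotal in a sampled lookahead tree. We show that their expected number is at most one, in every MDP. We then find them efficiently and express the hypergradient as a sum over them. Our contributions are as follows.

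1. **Isolation in arbitrary MDPs:** We bound the first two moments of the number of pivotal states, with no dependence on the state space (Lemma 3.2).
2. **Hypergradient at zero temperature:** We give an exact Hessian-free formula for the gradient of the bonus-averaged objective (Theorem 3.3), and an algorithm called Pivotal Hypergradient Optimization (PHO). No PL condition, action gap or unique optimal policy is assumed.
3. **Optimal complexity at every temperature:** We prove matching upper and lower bounds of order $\epsilon^{-2}\min\{\tau^{-2},\epsilon^{-1}\}$ (Theorems 4.2 and 4.3). Lowering the temperature raises the cost until $\tau\approx\sqrt\epsilon$, and is free afterwards.
4. **Removing smoothness or the oracle:** We give guarantees for discontinuous outer objectives (Corollary 4.5) and for learned dynamics (Corollary 4.6).

**Table 1: Guarantees for squared gradient norm $\epsilon$.** The rows use different assumptions and access models. In particular, Zeng et al. (2026) learn online, whereas we use a simulator.

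| References | Temperature | Continuous states | Inner level | Complexity |
|---|---|---|---|---|
| Yang et al. (2025) | fixed, positive | no | learned | $\tilde O(\epsilon^{-3.5})$ |
| Gaur et al. (2025) | fixed, positive | yes | learned, PL | $\tilde O(\epsilon^{-3})$ |
| Saxena et al. (2026) | $\Theta(1)$ | yes | learned, PL | $\tilde O(\epsilon^{-2})$ |
| Gaur et al. (2026) | large | yes | learned, local curvature | $\tilde O(\epsilon^{-2})$ |
| Zeng et al. (2026) | $0$ | no | learned, PL type | $\tilde O(\epsilon^{-10})$ |
| Theorems 4.2, 4.3 | all of $[0,1]$ | yes | oracle | $\Theta(\epsilon^{-2}\min\{\tau^{-2},\epsilon^{-1}\})$ |
| Corollary 4.6 | all of $[0,1]$ | yes | learned model | $\tilde O(\epsilon^{-3})$ |

## 2 Problem Formulation

**Markov Decision Process (MDP).** The state space $\mathcal S$ is any standard Borel space, and there are $A\ge2$ actions. The initial law is $\rho_0$, the transition kernel is $P$, and the discount factor is $\gamma\in(0,1)$. The reward $r(s,a,x)$ has parameter $x\in\mathbb R^n$.

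A *bonus* $b\in\mathbb R^{H\times A}$ adds $b_{h,a}$ to the reward of action $a$ at step $h\in\{0,\dots,H-1\}$, in every state. We set $b_{h,a}=0$ for $h\ge H$. At temperature $\tau\ge0$, the inner level maximizes

$$J(\pi,x,b)=\mathbb E^\pi\sum_{h\ge0}\gamma^h\big(r(s_h,a_h,x)+b_{h,a_h}-\tau\log\pi_h(a_h|s_h)\big).\tag{1}$$

Suppressing $(x,b)$, the optimal values satisfy

$$Q_h(s,a)=r(s,a,x)+b_{h,a}+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_{h+1}(s'),\qquad V_h(s)=\tau\log\sum_ae^{Q_h(s,a)/\tau}.\tag{2}$$

For $\tau>0$, the optimal policy $\pi^*_{x,b}$ is the Boltzmann policy, proportional to $e^{Q_h/\tau}$. For $\tau=0$, we have $V_h=\max_aQ_h$, and $\pi^*_{x,b}$ is greedy with ties broken in a fixed order.

**Bilevel Reinforcement Learning.** Let $d$ be a tuple of $I$ independent trajectories of length $H$. Let $y$ be a label whose law depends only on $d$. The problem is

$$\min_x\ \Phi(x):=\Phi(x,0),\qquad \Phi(x,b):=\mathbb E_{d\sim\pi^*_{x,b}}\,\mathbb E_y\,[\,l(d,y,x,b)\,].\tag{3}$$

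Usually $l$ does not depend on $b$. We write $\bar l=\mathbb E_y\,l$, and $\nabla$ denotes the gradient in $x$ unless stated otherwise.

**Assumption 2.1.** The reward is bounded for each $x$ and differentiable in $x$, with $\|\nabla r\|\le L_r$. For $b\in[0,1]^{H\times A}$, the loss is nonnegative, continuous in $b$ and differentiable in $x$, with $\|\nabla l\|\le L_l$. It satisfies $|l(d,y,x,b)-l(d',y',x,b)|\le C_l$, and $l\le C_l$ at the initial parameter $x_0$.

The Bradley-Terry loss with a uniformly bounded reward of this kind satisfies Assumption 2.1. No second derivative is required.

**Access model.** Each of the following counts as one *call*:

- a draw from $\rho_0$, or from $P(\cdot|s,a)$ at a state already seen;
- an evaluation of $r$ and $\nabla r$ at one triple $(s,a,x)$;
- a label for one tuple $d$, with the resulting $l$ and $\nabla l$;
- an inner-level query, which returns $Q_h(s,\cdot)$ at one $(h,s,x,b)$.

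The last item separates the cost of the bilevel structure from the cost of solving an arbitrary MDP. Corollary 4.6 removes it.

## 3 Proposed Approach

We first define pivotal nodes, then state the hypergradient theorem, and finally describe the algorithm.

### 3.1 Trajectory Trees and Pivotal Nodes

We use the trajectory trees of Kearns et al. (1999). The root has depth $0$ and a state drawn from $\rho_0$. A node $v$ with state $s_v$ and depth less than $H-1$ has one child for each action $a$, whose state is drawn independently from $P(\cdot|s_v,a)$. Nodes are generated only when they are visited.

Each node also carries independent mean-zero Gumbel variables $\xi_{v,a}$ of unit scale. At depth $h$, the *score* of an action is

$$q_v(a)=Q_h(s_v,a)+\tau\xi_{v,a}.\tag{4}$$

The *greedy path* follows the highest score. By the Gumbel-max identity (see Rust, 1987), this path has the law of a trajectory of $\pi^*_{x,b}$, and $V_h(s_v)=\mathbb E_\xi\max_aq_v(a)$. The *gap* of a node is the difference between its two highest scores. Note that $q_v(a)-b_{h,a}$ depends only on bonuses at steps after $h$.

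**Definition 3.1.** Fix $x$, a pair $(h,a)$, and all entries of $b$ except $u=b_{h,a}$. Write $b[u]$ for the resulting bonus. For a node $v$ at depth $h$, the *rival* is the highest-scoring action other than $a$. The *threshold* $u_v$ is the value of $u$ at which $a$ ties with the rival. The node is *pivotal* if, at the bonus $b[u_v]$, every action on the path from the root to $v$ is the unique best action at its node.

**Lemma 3.2.** The following hold for every MDP and every $\tau\ge0$.

1. The number $N$ of pivotal nodes for $(h,a)$ satisfies $\mathbb EN\le1$ and $\mathbb EN^2\le HA$.
2. Suppose that $b_{h,\cdot}$ is uniform on $[0,\delta]^A$ and the other bonuses are fixed. Then the depth-$h$ node of the greedy path has gap at most $\eta$ with probability at most $4A\eta/\delta$.

The proof is in Appendix C.1. The optimal value, suitably normalized, is convex in $u$ with slope between $0$ and $1$. Each pivotal node uses up part of this range of slopes.

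### 3.2 Pivotal Hypergradient Theorem

Following Saxena et al. (2026), define the gradient shifted Q-value function

$$W_h(s,a)=\mathbb E^{\pi^*_{x,b}}\Big[\sum_{k\ge0}\gamma^k\nabla r(s_{h+k},a_{h+k},x)\,\Big|\,s_h=s,\ a_h=a\Big].\tag{5}$$

Fix $\delta\in(0,1]$, let $b$ be uniform on $[0,\delta]^{H\times A}$, and set $\Phi_\delta(x)=\mathbb E_b\Phi(x,b)$. Draw $I$ independent trees, and let $d$ be their greedy paths.

Let $\mathcal U_{h,a}$ be the set of thresholds in $[0,\delta]$ of the nodes that are pivotal for $(h,a)$ in these trees. For each $u\in\mathcal U_{h,a}$, choose one such node, with state $s_u$ and rival $a'_u$. Let $d_u^+$ and $d_u^-$ be the greedy paths at $b[u]$, with ties at depth $h$ broken for and against $a$, respectively.

**Theorem 3.3.** Under Assumption 2.1, for every $\tau\ge0$, the function $\Phi_\delta$ is Lipschitz. For almost every $x$,

$$\begin{aligned}\nabla\Phi_\delta(x)={}&\mathbb E\,\nabla\bar l(d,x,b)\\&+\frac1{2\delta}\sum_{h,a}\mathbb E\sum_{u\in\mathcal U_{h,a}}\big(\bar l(d_u^+,x,b[u])-\bar l(d_u^-,x,b[u])\big)\big(W_h(s_u,a)-W_h(s_u,a'_u)\big).\end{aligned}\tag{6}$$

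*Proof.* See Appendix C.2. ∎

**Remark 3.4.** Equation (6) contains neither a Hessian nor $1/\tau$. Randomizing only $HA$ numbers produces the gradient in all $n$ reward parameters. This remains true when $\Phi$ itself is discontinuous.

### 3.3 Pivotal Hypergradient Optimization (PHO) Algorithm

To estimate $W_h(s,a)$, draw $k\ge0$ with probability $(1-\gamma)\gamma^k$, run a fresh rollout, and return $\widehat W_h(s,a)=\nabla r(s_{h+k},a_{h+k},x)/(1-\gamma)$.

One gradient sample $g(x)$ is formed as follows. Draw $z$ uniformly from the unit ball of $\mathbb R^n$, draw $b$ and the trees, and evaluate everything at $x+\delta z$. If $\tau<\delta$, draw $(h,a)$ uniformly, find $\mathcal U_{h,a}$ by the search in Appendix B, and return

$$g=\nabla l(d)+\frac{HA}{2\delta}\sum_{u\in\mathcal U_{h,a}}\big(l(d_u^+)-l(d_u^-)\big)\big(\widehat W_h(s_u,a)-\widehat W_h(s_u,a_u')\big).\tag{7}$$

Each loss uses a fresh label and the bonus shown in (6). If $\tau\ge\delta$, use the known Boltzmann hypergradient instead:

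$$g=\nabla l(d)+\frac{l(d)-l(d')}{\tau}\sum_{i,h}\big(\widehat W_h(s_h^i,a_h^i)-\widehat W_h(s_h^i,\tilde a_h^i)\big).\tag{8}$$

Here $d'$ is an independent tuple from the same policy, and $\tilde a_h^i$ is a fresh action of that policy at $s_h^i$.

> **Algorithm 1: Pivotal Hypergradient Optimization (PHO)**
>
> **Input:** initial parameter $x_0$, radius $\delta$, step size $\beta$, batch size $B$, number of updates $T$.
>
> For $t=0,\dots,T-1$:
> 1. Let $\bar g_t$ be the mean of $B$ independent samples $g(x_t)$.
> 2. Set $x_{t+1}=x_t-\beta\bar g_t$.
>
> **Output:** one of $x_0,\dots,x_{T-1}$, chosen uniformly.

**Lemma 3.5.** Let $\bar\Phi(x)=\mathbb E_z\Phi_\delta(x+\delta z)$. Under Assumption 2.1, for every $x$ we have $\mathbb Eg(x)=\nabla\bar\Phi(x)$ and

$$\mathbb E\|g(x)\|^2\le G^2:=2L_l^2+\frac{2I^2(HA)^3C_l^2L_r^2}{(1-\gamma)^2\max\{\tau,\delta\}^2}.\tag{9}$$

In expectation, one sample uses at most $2I+1$ labels and $O(IH^3A\log A+I^2H+I/(1-\gamma))$ calls.

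## 4 Theoretical Analysis

We state one further assumption, then the upper and lower bounds, and then two extensions. In the upper bounds, hidden constants are polynomial in $H,A,I,1/(1-\gamma)$ and the constants in the assumptions. They do not depend on $\tau$, $n$ or $\mathcal S$.

**Assumption 4.1.** The function $\Phi(x,b)$ is differentiable in $x$. For some $L\ge1$, all $x,x'$, and all $b,b'\in[0,1]^{H\times A}$,

$$\|\nabla\Phi(x,b)-\nabla\Phi(x',b')\|\le L\big(\|x-x'\|+\|b-b'\|\big).$$

If the reward model already has a trainable offset for each step and action, a bonus is a shift of $x$. Assumption 4.1 then reduces to smoothness of the objective being minimized.

At $\tau=0$, smoothness can come from the states. For example, take a one-step problem with two actions whose reward difference is $f(x)-s$, and let the loss indicate the chosen action. Then $\Phi$ is the distribution function of $s$ evaluated at $f(x)$ plus the bonus difference. It is smooth when $f$ and the density of $s$ are smooth.

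**Theorem 4.2.** Suppose Assumptions 2.1 and 4.1 hold. For every $\tau\ge0$, Algorithm 1 with $\beta=1/L$ satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{4L(C_l+L_l)}T+\frac{2G^2}B+8HAL^2\delta^2.\tag{10}$$

For $\epsilon\in(0,1]$, choose $\delta=\sqrt\epsilon/(4L\sqrt{HA})$, $T=\lceil16L(C_l+L_l)/\epsilon\rceil$ and $B=\lceil8G^2/\epsilon\rceil$. Then the right side is at most $\epsilon$. The iteration complexity is $O(\epsilon^{-1})$, and for $\tau\in[0,1]$ the expected number of calls is

$$O\big(\epsilon^{-2}\min\{\tau^{-2},\epsilon^{-1}\}\big).$$

**Theorem 4.3.** There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $\tau\in[0,1]$ and $\epsilon\le\epsilon_0$. Consider the instances, in all dimensions, with $H=I=1$ and $A=2$ that satisfy Assumptions 2.1 and 4.1 with all constants at most $C$.

1. Any randomized algorithm that achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ on all these instances makes at least $c\,\epsilon^{-2}\min\{\tau^{-2},\epsilon^{-1}\}$ expected calls on one of them.
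2. If $\tau=0$ and Assumption 4.1 is required only for $b=b'$, then no finite bound independent of $n$ and $\mathcal S$ exists.

**Remark 4.4.** The $\epsilon^{-2}$ rate therefore cannot survive the removal of regularization, even when the inner level is solved exactly. Part 2 shows that the condition on bonuses cannot be dropped. The lower bound counts reward evaluations as calls, as is usual in oracle complexity. Its rewards are Lipschitz but have large curvature, so additional smoothness of the reward may permit faster rates.

On a finite MDP at $\tau=0$, the objective is typically discontinuous. The next result covers this case.

**Corollary 4.5.** Suppose only Assumption 2.1 holds. For every $\tau\ge0$ and $\delta,\epsilon\in(0,1]$, one can use $O(\delta^{-3}\epsilon^{-3/2})$ expected calls to find $\hat x$ with

$$\mathbb E\operatorname{dist}\big(0,\operatorname{conv}\{\nabla\bar\Phi(x):\|x-\hat x\|\le\delta\}\big)\le\sqrt\epsilon.$$

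**Corollary 4.6.** In the setting of Theorem 4.2, let $\tau\le1$ and $|r|\le R_{\max}$. Suppose that estimates of $\rho_0$ and of every $P(\cdot|s,a)$ have total variation error at most $\zeta$. Run Algorithm 1 in the estimated MDP, requesting labels for simulated trajectories. Then (10) holds for the true $\Phi$, with the additional term $O(n\zeta^2/\delta^4)$.

Consequently, if such estimates can be learned from $\tilde O(D\zeta^{-2})$ transitions, then $\tilde O(Dn\epsilon^{-3})$ transitions and $O(\epsilon^{-3})$ labels give $\mathbb E\|\nabla\Phi(\hat x)\|^2=O(\epsilon)$, conditionally on successful estimation.

Here inner-level queries become computations in the learned model, and $n$ enters only the number of transitions. A finite MDP with a generative model has $D=|\mathcal S|^2A$.

The proofs are in Appendices D and E, and we sketch them here. Averaging at radius $\delta$ changes the hypergradient by $O(\delta)$, so we can afford $\delta\approx\sqrt\epsilon$. By Lemma 3.5, a gradient sample has second moment $O(\max\{\tau,\delta\}^{-2})$. Stochastic gradient descent multiplies this by $\epsilon^{-2}$. For the lower bound, we construct about $\epsilon^{-1}\min\{\tau^{-2},\epsilon^{-1}\}$ groups of nearly tied states. Each group hides a chain of about $\epsilon^{-1}$ coordinates, and one call reveals at most one coordinate.

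## 5 Conclusion

We showed that Hessian-free hypergradients in bilevel RL do not require entropy regularization. At zero temperature, the policy term of the averaged hypergradient is a sum over pivotal states, and every MDP has few of them. This determines the optimal joint dependence on accuracy and temperature in our access model. The method needs finitely many actions, a simulator with resets, and inner-level solutions at many nearby rewards. Continuous actions and a model-free implementation remain open.

## A Related Work

### A.1 Bilevel optimization

Penalty methods avoid Hessians, but assume regularity of the inner problem after it is perturbed by the outer loss (Kwon et al., 2024). For strongly convex inner problems with noisy gradients, $\epsilon^{-3}$ is the optimal first-order rate in the squared-norm convention (Gu et al., 2026; Pan and Yang, 2026). Our lower bound has a different cause, since our inner level is solved exactly.

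Differentiating a randomly perturbed maximizer is a known idea (Berthet et al., 2020). Applied directly to an MDP, it perturbs the reward of every state-action pair. Gradients supported on decision boundaries appear in smoothed perturbation analysis (Gong and Ho, 1987) and direct loss minimization (McAllester et al., 2010), and (6) is a formula of this type. Part 2 of Lemma 3.2 is an analogue of the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). What we add is the control of boundary terms for optimal policies under stochastic dynamics, with polynomial variance and cost.

### A.2 Bilevel RL

Equation (8) is a rollout version of the Boltzmann hypergradient of Thoma et al. (2024), Yang et al. (2025) and Saxena et al. (2026). Thoma et al. also treat the inner solver as an oracle. Saxena et al. allow continuous actions and optimize within a parameterized policy class, whereas we study the unrestricted optimal policy. Zeng et al. (2026) approach the unregularized problem by lowering the temperature during training. PHO works directly at the target temperature.

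## B Full PHO Algorithm Implementation

It remains to find the pivotal nodes for $(h,a)$ in one tree. Call an action *$\eta$-good* at a node if its score is within $\eta$ of the best score there.

> **Algorithm 2: Search on an interval of length $\eta$ with midpoint $u$**
>
> 1. At the bonus $b[u]$, explore depth-first the paths from the root to depth $h$ that use only $\eta$-good actions. Stop as soon as three depth-$h$ nodes are found.
> 2. If three are found, run the search on both halves of the interval.
> 3. Otherwise, compute the threshold of each node found. Report the node if its threshold is in $[0,\delta]$ and it passes the test in Definition 3.1.

We start from $[0,\delta]$ and use the same tree throughout. Each interval costs $O(H)$ calls, excluding recursion.

Every score is nondecreasing and $1$-Lipschitz in $u$, so score differences are $1$-Lipschitz. If a pivotal node has its threshold in the current interval, its path is therefore $\eta$-good at the midpoint. Thus the search finds every required node when it terminates. Appendix D.1 bounds its expected cost.

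## C Proof of Theorem 3.3

### C.1 Lemmas for the Proof of Theorem 3.3

**Proof of Lemma 3.2.** For the first-moment bound, we allow the root to have any depth $j\le h$ and any state distribution. Let

$$F(u)=\gamma^{-(h-j)}\,\mathbb EV_j(s_{\rm root})$$

at the bonus $b[u]$. Under any fixed policy, this normalized return is affine in $u$ with slope $\Pr(a_h=a)$. Hence $F$ is convex with slopes in $[0,1]$.

Let $v(u)$ be the depth-$h$ node of the greedy path at $b[u]$. At any depth-$h$ node $v$, the highest score equals $c_v+(u-u_v)_+$, where $c_v$ and $u_v$ do not depend on $u$. The choice of $v(u)$ does not use the Gumbel variables at depth $h$.

At the bonus $b[u']$, consider the policy that is optimal for $b[u]$ before step $h$ and optimal for $b[u']$ from step $h$ onward. Its rewards before step $h$ do not depend on $u'$. Therefore,

$$F(u')-F(u)\ge\mathbb E\big[(u'-u_{v(u)})_+-(u-u_{v(u)})_+\big].$$

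Adding the cases $u'=u\pm\eta$ gives

$$F(u+\eta)+F(u-\eta)-2F(u)\ge\mathbb E\big(\eta-|u-u_{v(u)}|\big)_+.$$

The integral of the left side over $\mathbb R$ is $\eta^2(F'(\infty)-F'(-\infty))$. Hence

$$\mathbb E\int_{\mathbb R}\big(\eta-|u-u_{v(u)}|\big)_+\,du\le\eta^2.\tag{11}$$

*First moment.* If $v$ is pivotal, continuity of the scores gives $v(u)=v$ for all $u$ near $u_v$. For small $\eta$, this node contributes exactly $\eta^2$ to the integral in (11). Different nodes contribute on disjoint sets of $u$. Dividing by $\eta^2$ and applying Fatou's lemma gives $\mathbb EN\le1$.

*Second moment.* Fix a position $v$ at depth $h$, and condition on the states and Gumbel variables along its path. These determine whether $v$ is pivotal. Every other depth-$h$ node lies in one of the $h(A-1)$ subtrees that branch off this path.

Conditionally, each of these subtrees is a fresh trajectory tree. A node that is pivotal in the whole tree is also pivotal in its subtree. By the first-moment bound, each subtree contributes at most one in conditional expectation. Summing over $v$,

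$$\mathbb EN^2\le\big(1+h(A-1)\big)\,\mathbb EN\le HA.$$

*Small gaps.* Applying (11) with $2\eta$ gives $\int\Pr(|u-u_{v(u)}|\le\eta)\,du\le4\eta$. If the gap is at most $\eta$, the best action has its bonus within $\eta$ of its threshold. Each bonus has density $1/\delta$, so a union bound over the $A$ actions proves part 2. ∎

A *comparison* $c$ consists of a node $v$ and two distinct actions $a,a'$. Its value is $D_c=q_v(a)-q_v(a')$. Its *type* is the depth of $v$ together with the unordered pair $\{a,a'\}$. We orient all comparisons of one type in the same way.

**Lemma C.1.** Fix the trees and $x$. Each comparison satisfies $\Pr_b(|D_c|\le\eta)\le2\eta/\delta$. Two comparisons of different types satisfy

$$\Pr_b(|D_c|\le\eta,\ |D_{c'}|\le\eta)\le(2\eta/\delta)^2.$$

Both bounds also hold conditionally on the bonuses at greater depths.

*Proof.* The value $D_c$ is affine with slope $\pm1$ in each of its own two bonuses. This gives the first bound.

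For the second, one of the comparisons has its own bonus on which the other does not depend. If the depths differ, take a bonus of the shallower comparison. If they agree, take an action that belongs to only one pair. Integrate over this bonus first, and then apply the first bound to the other comparison. ∎

**Lemma C.2.** The function $Q_h(s,a)$ is $L_r/(1-\gamma)$-Lipschitz in $x$. Wherever it is differentiable, its gradient is $W_h(s,a)$.

*Proof.* It is the supremum of the Q-values of fixed policies, each of which has this Lipschitz constant. The Q-value of the policy that is optimal at $x$ is differentiable, lies below $Q_h(s,a)$, and touches it at $x$. Its gradient there is (5). ∎

### C.2 Proof of Theorem 3.3

In this proof, $O(\cdot)$ may depend on $\delta$ and on the number of nodes, but not on the realized trees. These constants only justify limits and do not enter the complexity bounds.

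Write $d(x)$ for the greedy paths. They are determined by the signs of the finitely many comparisons. Each $D_c$ is $\Lambda$-Lipschitz in $x$, where $\Lambda=2L_r/(1-\gamma)$.

**Step 1: Lipschitz continuity.** Let $\|x'-x\|=t$. Then $d(x')=d(x)$ unless some $|D_c(x)|\le\Lambda t$. By Lemma C.1, this event has probability $O(t)$. Assumption 2.1 now gives $|\Phi_\delta(x')-\Phi_\delta(x)|=O(t)$.

**Step 2: Regular points.** Call $x$ *regular* if the following hold almost surely over the trees and $b$:

- all scores are differentiable at $x$;
- comparisons of the same type that have equal values at $x$ have equal gradients there.

A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set. Apply these facts to the scores and to the differences $D_c-D_{c'}$. By Fubini's theorem, almost every $x$ is regular. For nodes at depth $h$, neither property depends on $b_{h,\cdot}$.

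Fix a regular $x$ and a unit vector $e$, and put $x'=x+te$. Then

$$\Phi_\delta(x')-\Phi_\delta(x)=t\,\langle\mathbb E\nabla\bar l(d(x),x,b),e\rangle+\mathbb EY+o(t),$$

where $Y=\bar l(d(x'),x',b)-\bar l(d(x),x',b)$ and $|Y|\le C_l$.

**Step 3: Separating the types.** For a type $\kappa$, let $E_\kappa$ be the event that $|D_c(x)|\le\Lambda t$ for some comparison of type $\kappa$ and for no comparison of another type. By Lemma C.1,

$$\mathbb EY=\sum_\kappa\mathbb E[Y\mathbf 1_{E_\kappa}]+O(t^2).$$

Fix $\kappa=(h,\{a,a'\})$. Condition on the trees and on all bonuses except $u=b_{h,a}$. Each comparison of type $\kappa$ has the form $D_c(x)=u-u_c$. Almost surely no $u_c$ is an endpoint of $[0,\delta]$, because $u_c$ contains $b_{h,a'}$ additively.

Almost surely, every comparison of another type is nonzero at $u=u_c$. A deeper comparison does not depend on $u$, so Lemma C.1 applies to it directly. A shallower comparison, or one involving a third action at depth $h$, has slope $\pm1$ in a bonus on which $u_c$ does not depend.

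By continuity, for small $t$ the event $E_\kappa$ is a disjoint union of windows $|u-u^*|\le\Lambda t$. There is one window for each distinct value $u^*\in(0,\delta)$ among the $u_c$. Within a window, only the comparisons with $u_c=u^*$ can change sign.

**Step 4: One window.** At $x$, the paths equal some $d^-$ for $u<u^*$ and some $d^+$ for $u>u^*$. By regularity, all comparisons with $u_c=u^*$ have the same directional derivative $\alpha=\langle\nabla D_c,e\rangle$. For these comparisons,

$$D_c(x')=u-u^*+t\alpha+o(t).$$

Thus at $x'$ the switch from $d^-$ to $d^+$ occurs at $u^*-t\alpha$, apart from an interval of length $o(t)$. The window contributes

$$\frac{t\alpha}{\delta}\big(\bar l(d^+,x,b[u^*])-\bar l(d^-,x,b[u^*])\big)+o(t)\tag{12}$$

to the conditional expectation of $Y\mathbf 1_{E_\kappa}$. That conditional expectation is $O(t)$ uniformly. We may therefore divide by $t$ and apply dominated convergence.

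**Step 5: Summation.** We have $d^+\ne d^-$ exactly when, in some tree, the depth-$h$ node reached at $b[u^*]$ has $a$ and $a'$ tied for the highest score. Since all comparisons of other types are nonzero, this says that $u^*\in\mathcal U_{h,a}$ with rival $a'$. In that case, Lemma C.2 gives

$$\alpha=\langle W_h(s_{u^*},a)-W_h(s_{u^*},a'),e\rangle.$$

The contribution of a type can be computed by integrating over either of its two bonuses. Summing (12) over all $(h,a)$ and all rivals therefore counts each type twice. This gives the factor $1/2$ and proves (6). ∎

## D Proof of Theorem 4.2

### D.1 Lemmas for the Proof of Theorem 4.2

**Proof of Lemma 3.5.** Since $\Phi_\delta$ is Lipschitz, $\bar\Phi$ is continuously differentiable and $\nabla\bar\Phi(x)=\mathbb E_z\nabla\Phi_\delta(x+\delta z)$. The point $x+\delta z$ is almost surely regular.

*The case $\tau<\delta$.* Theorem 3.3 and the independence of the labels and rollouts show that (7) is unbiased. Moreover,

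$$\|g\|\le L_l+\frac{HA\,C_lL_r}{\delta(1-\gamma)}\,|\mathcal U_{h,a}|.$$

Lemma 3.2 gives $\mathbb E|\mathcal U_{h,a}|\le I$ and $\mathbb E|\mathcal U_{h,a}|^2\le I^2HA$. This proves (9) and the label bound. Each threshold needs $O(IH+1/(1-\gamma))$ further calls in expectation.

It remains to bound the search. Fix a dyadic interval of length $\eta=\delta2^{-k}$. Let $p$ be the probability, over the tree and the other bonuses, that step 1 of Algorithm 2 would find three nodes on this interval.

On that event, the greedy path at the midpoint has gap at most $\eta$ at some depth less than $h$. Lemma 3.2 gives $p\le4HA\,2^{-k}$.

On the same event, the first branching node either has three $\eta$-good actions or has another branching node below it. So two comparisons of different types, both at depths less than $h$, are within $\eta$ of zero. A tree has at most $A^{H+2}/2$ comparisons, and Lemma C.1 gives $p\le A^{2H+4}4^{-k}$.

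There are $2^k$ intervals at level $k$. The expected number of intervals searched is therefore at most

$$1+2\sum_{k\ge0}\min\{4HA,\ A^{2H+4}2^{-k}\}=O(H^2A\log A).$$

In particular, the search terminates almost surely. Multiplying by $O(H)$ calls per interval and by $I$ trees gives the stated cost.

*The case $\tau\ge\delta$.* Average over the Gumbel variables. Then $\Phi(x,b)$ is the expectation of a finite sum over tuples of paths, with terms $\bar l(d,x,b)\prod_{i,h}\pi_h(a_h^i|s_h^i)$. These terms are locally Lipschitz in $x$, uniformly over the trees. At regular points, Lemma C.2 gives

$$\nabla\log\pi_h(a|s)=\tau^{-1}\big(W_h(s,a)-\mathbb E_{\tilde a\sim\pi_h(\cdot|s)}W_h(s,\tilde a)\big).$$

This score has mean zero, so subtracting the independent baseline $l(d')$ does not change the expectation. Hence (8) is unbiased. Finally, $\|g\|\le L_l+2IHC_lL_r/(\tau(1-\gamma))$, which implies (9).

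The $2IH$ rollouts in (8) cost $O(IH/(1-\gamma))$ calls. To meet the stated cost, we evaluate a single uniformly chosen term $(i,h)$ and multiply it by $IH$. This preserves both the mean and the bound on $\|g\|$. ∎

### D.2 Proof of Theorem 4.2

Under Assumption 4.1, we have $\nabla\bar\Phi(x)=\mathbb E\nabla\Phi(x+\delta z,b)$. Thus $\bar\Phi$ is $L$-smooth and

$$\|\nabla\bar\Phi(x)-\nabla\Phi(x)\|\le L\delta(1+\sqrt{HA})\le2L\delta\sqrt{HA}.\tag{13}$$

With $\beta=1/L$, smoothness gives

$$\bar\Phi(x_{t+1})\le\bar\Phi(x_t)-\frac1{2L}\|\nabla\bar\Phi(x_t)\|^2+\frac1{2L}\|\bar g_t-\nabla\bar\Phi(x_t)\|^2.\tag{14}$$

By Lemma 3.5, the last squared norm has expectation at most $G^2/B$. Also, $\bar\Phi\ge0$ and $\bar\Phi(x_0)\le C_l+L_l$. Summing (14),

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\bar\Phi(x_t)\|^2\le\frac{2L(C_l+L_l)}T+\frac{G^2}B.$$

Together with (13), this proves (10). With the stated parameters, its three terms are at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$. The algorithm draws $TB$ gradient samples, and Lemma 3.5 bounds the cost of each. ∎

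### D.3 Proofs of the Corollaries

**Corollary 4.5.** We use the following result of Cutkosky et al. (2023). Let $F$ be differentiable and Lipschitz, with $F(x_0)-\inf F\le\Delta$. Suppose that unbiased gradient samples with second moment at most $G^2$ are available. Then

$$O\big(\Delta\delta^{-1}\varepsilon^{-1}+G^2\Delta\delta^{-1}\varepsilon^{-3}+G^2\varepsilon^{-2}\big)$$

samples suffice to find $\hat x$ with $\mathbb E\operatorname{dist}(0,\operatorname{conv}\{\nabla F(x):\|x-\hat x\|\le\delta\})\le\varepsilon$. Apply this with $F=\bar\Phi$, $\Delta=C_l+L_l$, $\varepsilon=\sqrt\epsilon$, and $G^2=O(\delta^{-2})$ from Lemma 3.5. ∎

**Corollary 4.6.** In both MDPs, the values are bounded by $V_{\max}=(R_{\max}+1+\log A)/(1-\gamma)$. By (2), their optimal Q-values differ by at most $\zeta_Q=2\zeta V_{\max}/(1-\gamma)$.

Couple the greedy paths using the same bonuses, the same Gumbel variables and maximally coupled transitions. They can separate only if a state draw differs or the true path has gap at most $2\zeta_Q$. Let $f$ be the difference between the two versions of $\Phi_\delta$. Part 2 of Lemma 3.2 gives

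$$\|f\|_\infty\le C_lIH\,(\zeta+8A\zeta_Q/\delta)=O(\zeta/\delta).$$

The gradient of the ball average of $f$ is $(n/\delta)\,\mathbb E[f(x+\delta\sigma)\sigma]$, where $\sigma$ is uniform on the unit sphere. Since $\mathbb E|\langle\sigma,e\rangle|\le n^{-1/2}$ for every unit vector $e$, this gradient has norm at most $\sqrt n\,\|f\|_\infty/\delta$.

Lemma 3.5 needs no smoothness, so it applies to the estimated MDP. Its samples therefore have bias $O(\sqrt n\,\zeta/\delta^2)$ relative to the true $\nabla\bar\Phi$. This adds $O(n\zeta^2/\delta^4)$ to the expected squared error in (14). Choosing $\zeta^2=\epsilon^3/n$ proves the second claim. ∎

## E Proof of Theorem 4.3

We use the chain of Carmon et al. (2020), a smooth cutoff like that of Arjevani et al. (2023), and disjoint blocks as in Fang et al. (2018). The additional step is to hide the front of each chain in a nearly tied decision. Below, $c$ and $C$ denote universal constants that may change from line to line.

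### E.1 Lemmas for the Proof of Theorem 4.3

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**Lemma E.1.** For every $K$, there are smooth functions $f=f^{\rm vis}+f^{\rm hid}$ on $\mathbb R^K$ with the following properties.

1. We have $|f|\le CK$, $|\partial_if|\le C$ and $\|\nabla^2f\|\le C$. The value, gradient and Hessian of $f^{\rm hid}$ have norm at most $C$.
2. If $|y_K|<1$, then some $i$ satisfies $|y_i|<1$ and $\partial_if(y)\le-1$.
3. On the set where $|y_i|<1/4$ for all $i>k$, the function $f^{\rm vis}$ depends only on $y_1,\dots,y_k$, and $f^{\rm hid}$ depends only on $y_1,\dots,y_{k+1}$.

*Proof.* Put $y_0=1$ and $\psi(t)=4+2\arctan t$. Define

$$\varphi_i(y)=\Psi(-y_{i-1})\psi(-y_i)-\Psi(y_{i-1})\psi(y_i),\qquad S_i(y)=\sum_{k\ge i}\Psi(2|y_k|)^2,$$

$$f=\sum_{i=1}^K\varphi_i,\qquad f^{\rm hid}=\sum_{i=1}^K(1-\Psi(S_i))\,\varphi_i,\qquad f^{\rm vis}=f-f^{\rm hid}.$$

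The bounds on $f$ hold because each $\varphi_i$ involves two adjacent coordinates. The $i$-th term of $f^{\rm hid}$ and all its derivatives vanish outside $\{|y_{i-1}|>1/2,\ S_i<1\}$. These sets are disjoint. On the $i$-th set, $\|\nabla S_i\|\le C\sqrt{S_i}\le C$, and $\nabla^2S_i$ is diagonal and bounded. This proves part 1.

Every partial derivative of every $\varphi_i$ is nonpositive. For the first $i$ with $|y_i|<1$, we have $|y_{i-1}|\ge1$, so $\partial_i\varphi_i=-\psi'(y_i)\le-1$. This proves part 2.

On the set in part 3, we have $\varphi_i=0$ for $i\ge k+2$ and $S_{k+1}=0$. Thus $\varphi_{k+1}$ belongs entirely to $f^{\rm hid}$, and the earlier terms involve only $y_1,\dots,y_k$. ∎

Take $m$ chains and put $M=mK$. An injection $\iota:[m]\times[K]\to[n]$ assigns to each $z\in\mathbb R^n$ the blocks $z^j=(z_{\iota(j,i)})_{i\le K}$. For $R=C_1\sqrt M$, define

$$\theta(z)=1-\Psi\Big(\frac{\|z\|}{4R}\Big),\qquad\Omega(z)=\frac R2\sqrt{R^2+\|z\|^2},\qquad\mathcal F(z)=\theta(z)\sum_jf(z^j)+\Omega(z).$$

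In the next lemma, derivatives are taken in $z$.

**Lemma E.2.** The following hold for a sufficiently large universal $C_1\ge1$.

1. If $\|z\|\ge2R$, or if $|z_K^j|<1$ for at least $m/2$ indices $j$, then $\|\nabla\mathcal F(z)\|^2\ge m/8$.
2. Let $e_j(z)=\theta(z)f^{\rm hid}(z^j)$. Then $|e_j|\le C$ and $\|\nabla e_j\|\le C$. For all coefficients $|c_j|\le1$,
$$\Big\|\sum_jc_j\nabla e_j\Big\|\le C\sqrt m,\qquad\Big\|\sum_jc_j\nabla^2e_j\Big\|\le C,\qquad\Big\|\sum_jc_j\nabla e_j\nabla e_j^\top\Big\|\le C.$$
3. The function $\mathcal F^{\rm vis}=\mathcal F-\sum_je_j$ satisfies $\mathcal F^{\rm vis}\ge-CM$, $\mathcal F^{\rm vis}(0)\le CM$, $\|\nabla\mathcal F^{\rm vis}\|\le C\sqrt M$ and $\|\nabla^2\mathcal F^{\rm vis}\|\le C$.

*Proof.* We have $\|\nabla\theta\|\le C/R$, $\|\nabla^2\theta\|\le C/R^2$, $\|\nabla\Omega\|\le R/2$ and $\|\nabla^2\Omega\|\le1/2$. Parts 2 and 3 follow from the product rule and Lemma E.1, since the blocks are disjoint and $m\le M\le R^2$.

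The gradient of $\theta\sum_jf(z^j)$ has norm at most $C\sqrt M$, with $C$ independent of $C_1\ge1$. If $\|z\|\ge2R$, then $\|\nabla\Omega\|\ge R/\sqrt5$. Hence $\|\nabla\mathcal F\|\ge\sqrt M$ in this region when $C_1$ is large.

If $\|z\|<2R$, then $\theta=1$ near $z$, and $|\partial_k\Omega|\le|z_k|/2$ for all $k$. By Lemma E.1, each block with $|z_K^j|<1$ contains a coordinate in which the derivative of $\mathcal F$ is at most $-1/2$. This proves part 1. ∎

### E.2 Proof of Theorem 4.3

**Step 1: The instance.** Set

$$K=\Big\lfloor\frac1{17\epsilon}\Big\rfloor,\qquad w=\max\{\tau,K^{-1/2}\},\qquad m=\lceil K/w^2\rceil,\qquad z=\sqrt M\,x.$$

For small $\epsilon_0$, we have $|e_j|/K\le1/4$.

Let $\omega$ have a fixed smooth density that is positive exactly on $(-1,1)$. Let $\lambda$ be an independent standard logistic variable, and let $\Gamma$ be the distribution function of $w\omega+\tau\lambda$. Then $\Gamma'\le C/w$ and $|\Gamma''|\le C/w^2$. Wherever $\Gamma(t)\in[1/4,3/4]$, we also have $|t|\le Cw$ and $\Gamma'(t)\ge c/w$. The last two bounds follow by rescaling to $w=1$ and using compactness in $\tau/w\in[0,1]$.

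The initial state is $(j,\omega)$, with $j$ uniform in $[m]$. There are two actions, both leading to an absorbing state with zero reward. Define

$$r((j,\omega),0,x)=0,\qquad r((j,\omega),1,x)=\Gamma^{-1}\Big(\frac12+\frac{e_j(z)}K\Big)-w\omega,$$

$$l(d,x)=a_0+\frac{\mathcal F^{\rm vis}(z)}M+C.$$

Here $a_0\in\{0,1\}$ is the action taken, and the constant makes $l$ nonnegative.

Put $\nu=b_{0,1}-b_{0,0}$ and $\chi_\nu(p)=\Gamma(\nu+\Gamma^{-1}(1/2+p))$. Given $j$, the optimal policy takes action $1$ with probability $\chi_\nu(e_j/K)$. Therefore,

$$\Phi(x,b)=\frac1m\sum_j\chi_\nu\Big(\frac{e_j(z)}K\Big)+\frac{\mathcal F^{\rm vis}(z)}M+C,\qquad\Phi(x)=\frac{\mathcal F(z)}M+C+\frac12.\tag{15}$$

**Step 2: The assumptions.** The rewards are bounded, and $\|\nabla r\|\le Cw\sqrt M/K\le C$. Part 3 of Lemma E.2 gives the bounds on the loss in Assumption 2.1.

For $|p|\le1/4$, the bounds on $\Gamma$ give $|\chi_\nu'|\le C$, $|\chi_\nu''|\le C$ and $|\partial_\nu\chi_\nu'|\le C/w$. Differentiating (15) and using Lemma E.2,

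$$\|\nabla^2\Phi(x,b)\|\le C\Big(\frac M{mK}+\frac M{mK^2}+1\Big)\le C,$$

$$\|\partial_\nu\nabla\Phi(x,b)\|\le\frac{C\sqrt M\sqrt m}{w\,mK}=\frac C{w\sqrt K}\le C.\tag{16}$$

Thus Assumption 4.1 holds.

**Step 3: One coordinate per call.** Draw $\iota$ uniformly. The dynamics do not depend on it. An inner-level query at $(j,\omega)$ gives no more information than a reward call to action $1$ there.

Maintain counters $k_j$, initially zero, and call the pairs $(j,i)$ with $i\le k_j$ *revealed*. Each reward call or inner-level query in group $j$ increases $k_j$ by one, up to $K$. Other calls leave the counters unchanged.

Call a query point *blind* if $\|z\|\ge4R$, or if $|z_{\iota(j,i)}|<1/4$ for every pair that is unrevealed before the call. Consider a modified oracle that first updates the counter and then answers with all unrevealed chain arguments fixed at zero. By part 3 of Lemma E.1 and the definition of $\theta$, it agrees with the true oracle at blind points, in both values and gradients.

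Under the modified oracle, conditionally on the history, the unrevealed part of $\iota$ is a uniform injection into the unused coordinates. A point with $\|z\|<4R$ has at most $256R^2$ coordinates of magnitude at least $1/4$. Each query therefore fails to be blind with probability at most $256R^2M/(n-M)$.

Treat the output as one more query, and choose $n$ large. With probability at least $3/4$, the first $\lfloor M/2\rfloor+1$ queries are then all blind. The same holds for the true oracle, since the two runs agree until the first query that is not blind.

**Step 4: The bound.** Suppose that the algorithm makes at most $M/8$ expected calls on every instance. By Markov's inequality and Step 3, with probability at least $1/2$ it makes at most $M/2$ calls and returns a blind point.

On this event, at least $m/2$ counters are below $K$. Lemma E.2 and (15) then give

$$\|\nabla\Phi(\hat x)\|^2=\frac{\|\nabla_z\mathcal F(\hat z)\|^2}M\ge\frac1{8K}.$$

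Averaged over $\iota$, the expected squared gradient norm is at least $1/(16K)>\epsilon$. So the algorithm fails on some instance. Since $M\ge K^2\min\{\tau^{-2},K\}$, this proves part 1.

For part 2, let $\tau=0$ and choose any $w\in(0,1]$. The inequality $w\ge K^{-1/2}$ was used only in (16), which is no longer required. The lower bound $M/8\ge K^2/(8w^2)$ is unbounded as $w\to0$. ∎
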